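# A SHORT PROOF OF THE LIMIT THEOREM FOR THE HUBERIZED LASSO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen, Wang and McKeown identified the limiting distribution of the Huberized LASSO. Such limits are usually derived by showing that a random objective function converges uniformly on compact sets, and then that its minimizer converges too. We give a proof that needs neither step. The estimator satisfies exactly the optimality equation of an ordinary LASSO with a weighted Gram matrix. One elementary inequality for this matrix, valid on the whole parameter space, gives both the $\sqrt n$ rate and the limit of the matrix. The theorem then follows from the central limit theorem and Slutsky's lemma. The errors need no density or moments, and the same inequality handles the adaptive estimator.

***Index Terms***— Huberized LASSO, limiting distribution, optimality conditions, weighted Gram matrix, model selection consistency.

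## 1. INTRODUCTION

Let
$$y_i=x_i^T\beta+e_i,\qquad i=1,\dots,n, \tag{1}$$
where $\beta\in\mathbb R^p$ is fixed, $x_1,x_2,\dots$ are non-random vectors, and the errors $e_i$ are i.i.d. Random designs are treated in Section 4. Given a threshold $\delta$ and a penalty level $\lambda_n\ge0$, the Huberized LASSO is any measurable choice of
$$\hat\beta_n\in\arg\min_{b\in\mathbb R^p}\Big(\sum_{i=1}^n\rho(y_i-x_i^Tb)+\lambda_n\|b\|_1\Big), \tag{2}$$
where $\rho(t)=t^2$ for $|t|\le\delta$ and $\rho(t)=2\delta|t|-\delta^2$ otherwise. The main theorem of Chen, Wang and McKeown [1, Theorem 2.1] gives the limit law of $\sqrt n(\hat\beta_n-\beta)$. Its proof is deferred to a journal version [2], which was not available to us.

The shortest earlier route that we know of is the convexity method [3, 4], which Knight and Fu [5] used for the ordinary LASSO and [6] extended to general convex losses. One expands the rescaled objective at a fixed point and estimates the mean and variance of the remainder. The convexity lemma makes this approximation uniform on compact sets, and an argmin lemma transfers it to the minimizers. A recent treatment covering the Huber loss [7] uses empirical process theory instead. Oracle properties of an adaptive Huber estimator are proved in [8].

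The proof below replaces the expansion, the convexity lemma and the argmin lemma by a single deterministic inequality, (6). Several ingredients are borrowed. Linearizing an estimating equation with an averaged derivative is classical. Bounding the Hessian of the Huber loss from below, inside a ball, by the Gram matrix of the inliers appears in [9, 10]. The rearrangement that turns (6) into a rate is the one Owen [11] used for the Lagrange multiplier in empirical likelihood. Global Hessian comparisons also drive the self-concordant analysis of [12], which passes to smooth substitutes for the Huber loss. What is added here is the global two-sided bound (6) for the Huber loss itself, and the observation that it suffices for the whole theorem.

Section 2 proves the limit theorem and then treats the adaptive estimator. Section 3 illustrates the assumptions, and Section 4 discusses two extensions.

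The notation is as follows. We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $\overset p\to$ and $\Rightarrow$ for convergence in probability and in distribution. Let $A=\operatorname{supp}(\beta)$, and let $u[A]$ be the corresponding subvector of $u$. The subdifferential $\operatorname{Sgn}(t)$ of $|t|$ is $\{\operatorname{sgn}t\}$ for $t\ne0$ and $[-1,1]$ for $t=0$. Put $\psi(t)=\rho'(t)/2=\max(-\delta,\min(t,\delta))$ and
$$K=P(|e_1|\le\delta),\qquad \tau^2=E\,\psi(e_1)^2 .$$
In the notation of [1], $K=K_{0\delta}$ and $\tau^2=\delta^2M_{0\delta}+K_{2\delta}$.

## 2. LIMITING BEHAVIOR OF THE ESTIMATOR

### 2.1. Limiting distribution and estimation consistency

We work under two conditions.

1. *(Design)* $C_n=\frac1n\sum_{i=1}^nx_ix_i^T\to C$, where $C$ is positive definite.
2. *(Errors)* $E\psi(e_1)=0$, $P(|e_1|=\delta)=0$ and $K>0$.

For large $n$ the objective in (2) is then continuous and coercive, so a minimizer exists. It need not be unique.

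**Remark 1.** In [1] the errors have a symmetric continuous density and a finite variance, which implies the first two parts of condition 2. The requirement $K>0$ is implicit there, since it is what makes $\arg\min V$ below well defined. If $K=0<\delta$, then $V$ is positively homogeneous, and it is unbounded below on the event $2|W[1]|>\lambda_0$, which has positive probability. If $\delta=0$, then $V=\lambda_0J$. This has a unique minimizer only when $\beta=0$ and $\lambda_0>0$, and then the claim is trivial because $\hat\beta_n=0$ for large $n$.

**Theorem 2.1.** *Under conditions 1 and 2, if $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$, then $\sqrt n(\hat\beta_n-\beta)\Rightarrow\arg\min V$, where*
$$V(u)=K\,u^TCu+2u^TW+\lambda_0J(u),\qquad J(u)=\sum_{j\in A}u_j\operatorname{sgn}\beta_j+\sum_{j\notin A}|u_j|,$$
*and $W\sim N(0,\tau^2C)$.*

Put $z_i=x_i/\sqrt n$, so that $\sum_iz_iz_i^T=C_n$, and define
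$$\eta_n=\max_{i\le n}\|z_i\|^{1/2},\qquad W_n=-\sum_{i=1}^n\psi(e_i)z_i,\qquad B_n^\pm=\sum_{i=1}^n1(|e_i|\le\delta\pm\eta_n)\,z_iz_i^T .$$
These quantities do not involve the estimator, and they satisfy
$$\eta_n\to0,\qquad W_n\Rightarrow W,\qquad B_n^\pm\overset p\to KC. \tag{3}$$
The first limit holds because $\|x_n\|^2/n=\operatorname{tr}C_n-\frac{n-1}n\operatorname{tr}C_{n-1}\to0$, and hence $\max_{i\le n}\|x_i\|^2/n\to0$. The second is Lindeberg's theorem: the summands are independent, centered and bounded in norm by $\delta\eta_n^2\to0$, and their covariances sum to $\tau^2C_n$. The third is Chebyshev's inequality: $EB_n^\pm=P(|e_1|\le\delta\pm\eta_n)\,C_n\to KC$, and each entry has variance at most $\sum_i\|z_i\|^4\le\eta_n^4\operatorname{tr}C_n\to0$.

Since $\psi$ is an indefinite integral of $1(|t|\le\delta)$, for every $u\in\mathbb R^p$ we have the exact identity
$$-\sum_{i=1}^n\psi(e_i-z_i^Tu)\,z_i=H_n(u)\,u+W_n, \tag{4}$$
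where
$$H_n(u)=\sum_{i=1}^na_i\,z_iz_i^T,\qquad a_i=\int_0^11\big(|e_i-t\,z_i^Tu|\le\delta\big)\,dt. \tag{5}$$

**Lemma.** *(a) For every $u\in\mathbb R^p$, with $r=\eta_n\|u\|$,*
$$B_n^-\ \preceq\ (1+r)\,H_n(u)\ \preceq\ B_n^++r\,C_n. \tag{6}$$

*(b) If random vectors $u_n$ satisfy $u_n^TH_n(u_n)u_n\le R_n\|u_n\|$ with $0\le R_n=O_p(1)$, then $u_n=O_p(1)$ and $H_n(u_n)\overset p\to KC$.*

*Proof.* (a) We have $|z_i^Tu|\le\eta_nr$, so $|t\,z_i^Tu|\le\eta_n$ for $0\le t\le1/(1+r)$. On this interval the integrand in (5) lies between $1(|e_i|\le\delta-\eta_n)$ and $1(|e_i|\le\delta+\eta_n)$. On the remaining interval, of length $r/(1+r)$, it lies between $0$ and $1$. Hence
$$1(|e_i|\le\delta-\eta_n)\ \le\ (1+r)\,a_i\ \le\ 1(|e_i|\le\delta+\eta_n)+r .$$
Multiply by $z_iz_i^T$ and sum.

(b) Let $\kappa_n$ and $\kappa>0$ be the smallest eigenvalues of $B_n^-$ and $KC$. The left half of (6) gives $\kappa_n\|u_n\|^2\le(1+\eta_n\|u_n\|)\,R_n\|u_n\|$, and therefore
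$$(\kappa_n-\eta_nR_n)\,\|u_n\|\le R_n .$$
By (3), $\kappa_n-\eta_nR_n\overset p\to\kappa$, so $u_n=O_p(1)$. Thus $r=\eta_n\|u_n\|\overset p\to0$. Both outer terms of (6) now tend to $KC$ in probability, and so does $H_n(u_n)$. ∎

*Proof of Theorem 2.1.* Let $T(w)$ be the unique minimizer of the strongly convex function $V$ when $W=w$. Then $u=T(w)$ if and only if, for some vector $s$,
$$KCu+w+\frac{\lambda_0}2s=0,\qquad s_j=\operatorname{sgn}\beta_j\ \ (j\in A),\qquad s_j\in\operatorname{Sgn}(u_j)\ \ (j\notin A). \tag{7}$$
Subtract two such equations and take the inner product with $u-u'$. Since $(s-s')^T(u-u')\ge0$, we get $\kappa\|u-u'\|\le\|w-w'\|$. So $T$ is continuous.

Now let $\hat u_n=\sqrt n(\hat\beta_n-\beta)$ and $\mu_n=\lambda_n/\sqrt n$. By (4), the optimality condition for (2) is
$$H_n(\hat u_n)\,\hat u_n+W_n+\frac{\mu_n}2s_n=0,\qquad s_{nj}\in\operatorname{Sgn}(\hat\beta_{nj}). \tag{8}$$
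Taking the inner product with $\hat u_n$ shows that the Lemma applies with $R_n=\|W_n\|+\mu_n\sqrt p/2$. Hence $\hat u_n=O_p(1)$ and
$$\xi_n:=\big(H_n(\hat u_n)-KC\big)\hat u_n+\frac{\mu_n-\lambda_0}2s_n\ \overset p\to\ 0 .$$

For $j\notin A$ we have $\hat u_{nj}=\sqrt n\hat\beta_{nj}$, so $s_{nj}\in\operatorname{Sgn}(\hat u_{nj})$. Since $\hat\beta_n\overset p\to\beta$, with probability tending to one we also have $s_{nj}=\operatorname{sgn}\beta_j$ for all $j\in A$. On that event, (8) is precisely (7) with $w=W_n+\xi_n$. Thus
$$P\big(\hat u_n=T(W_n+\xi_n)\big)\to1. \tag{9}$$
By Slutsky's lemma and the continuity of $T$, we conclude that $\hat u_n\Rightarrow T(W)=\arg\min V$. ∎

When $\lambda_0=0$, equation (7) gives $T(w)=-(KC)^{-1}w$. This yields the following consequence.

**Corollary 2.2.** *Under the hypotheses of Theorem 2.1, $\hat\beta_n$ is $\sqrt n$-consistent. If $\lambda_n=o(\sqrt n)$, then $\sqrt n(\hat\beta_n-\beta)\Rightarrow N(0,\tau^2K^{-2}C^{-1})$.*

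### 2.2. Model selection consistency

Following Zou [13], the adaptive estimator of [1] replaces $\|b\|_1$ in (2) by $\sum_j\hat w_j|b_j|$, where $\hat w_j=|\tilde\beta_{nj}|^{-\gamma}$, $\gamma>0$, and $\tilde\beta_n$ is a preliminary estimator. An infinite weight forces the coefficient to be zero. We need only $\sqrt n(\tilde\beta_n-\beta)=O_p(1)$. The least squares estimator used in [1] has this property for centered errors of finite variance $\sigma^2$, since it is unbiased with covariance $\sigma^2C_n^{-1}/n$. Let $C_{11}$ be the submatrix of $C$ indexed by $A$.

**Theorem 2.3.** *Assume conditions 1 and 2, $\sqrt n(\tilde\beta_n-\beta)=O_p(1)$, $\lambda_n=o(\sqrt n)$ and $\lambda_nn^{(\gamma-1)/2}\to\infty$. Then the adaptive estimator $\hat\beta_n$ satisfies:*

1. $\sqrt n(\hat\beta_n[A]-\beta[A])\Rightarrow N(0,\tau^2K^{-2}C_{11}^{-1})$;
2. $P(\operatorname{supp}(\hat\beta_n)=A)\to1$.

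*Proof.* Put $\hat u_n=\sqrt n(\hat\beta_n-\beta)$ and
$$\mu_{nj}=\lambda_n\hat w_j/\sqrt n=\lambda_nn^{(\gamma-1)/2}\,|\sqrt n\tilde\beta_{nj}|^{-\gamma}.$$
Then $\mu_{nj}\overset p\to0$ for $j\in A$ and $\mu_{nj}\overset p\to\infty$ for $j\notin A$. The optimality condition is now
$$H_n(\hat u_n)\,\hat u_n+W_n+g_n=0, \tag{10}$$
where $|g_{nj}|\le\mu_{nj}/2$, and $g_{nj}=\frac12\mu_{nj}\operatorname{sgn}\hat\beta_{nj}$ whenever $\hat\beta_{nj}\ne0$.

In particular $g_n[A]\overset p\to0$, and $g_{nj}\hat u_{nj}\ge0$ for $j\notin A$. So the Lemma applies with $R_n=\|W_n\|+\|g_n[A]\|$. It gives $\hat u_n=O_p(1)$ and $H_n(\hat u_n)\overset p\to KC$, and then $g_n=O_p(1)$ by (10).

For $j\notin A$ it follows that $P(\hat\beta_{nj}\ne0)\le P(|g_{nj}|=\mu_{nj}/2)\to0$. Together with $\hat\beta_n\overset p\to\beta$, this proves part 2. The rows of (10) indexed by $A$ now give $KC_{11}\hat u_n[A]=-W_n[A]+o_p(1)$, which proves part 1. ∎

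**Remark 2.** The statement of [1, Theorem 2.3] does not repeat the density hypothesis of the main theorem. The second example below shows that its variance formula can fail if the errors have atoms at $\pm\delta$.

## 3. NUMERIC EXAMPLES

Both examples are computed exactly.

1. **Cauchy errors.** For standard Cauchy errors and $\delta=1$, condition 2 holds with $K=1/2$ and
$$\tau^2=\frac12+\frac1\pi\int_{-1}^1\frac{t^2}{1+t^2}\,dt=\frac2\pi .$$
The limiting covariance in Corollary 2.2 is $(8/\pi)C^{-1}\approx2.55\,C^{-1}$, although the errors have no mean.

2. **Atoms at the threshold.** Let $p=1$, $x_i=1$, $\beta\ne0$, $\lambda_n=o(\sqrt n)$, and $e_i=\pm\delta$ with equal probabilities. For either estimator, $t=\hat\beta_n-\beta$ satisfies $\sum_i\psi(e_i-t)=o_p(\sqrt n)$. For $|t|\ge2\delta$ this sum has absolute value $n\delta$. For $|t|<2\delta$ it equals $\sum_ie_i-Nt$, where $N$ counts the positive errors if $t\ge0$ and the negative ones otherwise. Since $N/n\overset p\to1/2$, we obtain $\sqrt n\,t\Rightarrow N(0,4\delta^2)$, whereas $\tau^2/K^2=\delta^2$.

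## 4. CONCLUSIONS AND DISCUSSIONS

The limit theorem of [1] follows from the optimality equation, inequality (6) and the textbook limits (3). Because (6) holds for all $u$ and its random bounds depend on $u$ only through the number $r$, it can be evaluated directly at the estimator. This is why no uniform limit theorem or preliminary consistency argument is required.

The theorem extends to a random design that is independent of the errors and satisfies $C_n\overset p\to C$. Cut $\{1,\dots,n\}$ into $k$ consecutive blocks of nearly equal length. Each block contributes $\operatorname{tr}C/k+o_p(1)$ to $\sum_i\|z_i\|^2$, and $k$ is arbitrary, so $\eta_n\overset p\to0$. Every subsequence therefore has a further subsequence along which $C_n\to C$ and $\eta_n\to0$ almost surely. The proof uses nothing else about the design, so conditioning on the design and bounded convergence give the same limit.

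The exact representation (9) also gives convergence of signs, which convergence in distribution alone does not. For a fixed sign vector, the admissible pairs $(u,s)$ in (7) form a convex set, and $w$ is a linear function of them. The set of $w$ for which $T(w)$ has these signs is therefore convex, and its boundary has Lebesgue measure zero. If $\tau>0$, then $W$ has a density, and the portmanteau theorem gives $\operatorname{sgn}\hat u_n\Rightarrow\operatorname{sgn}(\arg\min V)$. This is the $\ell_1$ form of the pattern convergence that [7] obtains by empirical process methods, for i.i.d. designs and a wider class of penalties.
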